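\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{A Short Convergence Proof for On-Manifold Ordering-Flexible Multi-Robot Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Hu, Yao and Cao for ordering-flexible multi-robot navigation on an $m$-dimensional manifold ({\it MOFM-Nav}). We assume that the parameterization has bounded first and second derivatives, and that the virtual coordinates start farther apart than the safe radius. If $V$ is the energy of the closed loop and $g=-\dot V$ is its dissipation, then $\ln(1+g)+\lambda V$ is nonincreasing for a suitable constant $\lambda$. Global existence, a uniform safety margin, convergence to the manifold and a common maneuvering velocity follow at once, without an invariance principle or Barbalat's lemma. The proof covers every repulsion function admitted by the original theorem, even if its potential is finite at the safe radius.

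Two clauses of the printed theorem are false, and we prove them in corrected form. The centroid that tracks the target is weighted by the attraction gains, so it is the ordinary centroid when these are equal. The upper bound on neighbor distances is not strict. Our distance bounds hold at all times. That the distances also have limits, which the original takes for granted, is proved only for repulsion functions that are analytic up to the sensing radius, such as the one used there.
\end{abstract}

\section{Introduction}

A guiding vector field (GVF) steers a robot onto a prescribed manifold and keeps it moving there. If the manifold parameters are treated as virtual coordinates, a team can spread out by attraction and repulsion in these coordinates, with no ordering assigned in advance. Hu, Yao and Cao \cite{mofm} proposed such a coordinated GVF (CGVF) for manifolds of any dimension. Their main result \cite[Theorem~1]{mofm} asserts that the robots reach the manifold, maneuver together, and stay safely spaced around a virtual target. Our purpose is to prove it simply.

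\subsection{Related Works}

Virtual coordinates were used to remove the singular points of a GVF in \cite{yao21}, and to coordinate robots with a fixed ordering in \cite{yao23}. Attraction to a target combined with mutual repulsion appears in the fencing protocol of \cite{chen}. The closest predecessors of \cite{mofm} treat paths \cite{hu23} and surfaces \cite{hu24}, and also allow estimation errors. There, the derivative of an energy function is expanded and regrouped into squares, and the safe radius is handled by contradiction. Convergence is a further step, carried out in \cite{hu23} by Barbalat's lemma. The proof in \cite{mofm} has five lemmas. It computes a cross product minor by minor, and then uses an eigenvalue bound, the same contradiction argument, and LaSalle's principle.

The contradiction argument needs the energy to be infinite at the safe radius. The theorem assumes only that the repulsive {\it force} is infinite there, which is weaker. The proof in \cite{mofm} also omits a cross term from the energy derivative, and applies LaSalle's principle to an error system that depends on time. We therefore use none of its lemmas.

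The energy function and the summation that locates the centroid are taken from \cite{mofm}. For $m=1,2$, the sum-of-squares form of the dissipation is already in \cite{hu23,hu24}. We also borrow two general ideas. One is the classical virial device of pairing forces with positions. The other is that the speed of a gradient flow can be controlled when the lack of convexity is bounded by the slope; see \cite{dmt,mt}.

\subsection{Contribution}

The proof is simplified in three ways.
\begin{enumerate}
\item The propagation term is found from orthogonality and one triangular determinant.
\item The velocity of the virtual coordinates is left unexpanded in the error equations, so the energy identity takes one line.
\item One differential inequality gives both safety and convergence, whether or not the energy blows up at the safe radius. Beyond calculus, Theorem~\ref{thm} uses only the existence, uniqueness and continuation theorem for ordinary differential equations.
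\end{enumerate}
We need bounded derivatives and initial separation, which are two of the four assumptions in \cite[Theorem~1]{mofm}. The unweighted centroid condition is proved for equal attraction gains, and the spacing condition is stated as a bound at all times. Remark~\ref{rem} explains both changes.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $I_n$ for the identity matrix, and $\mathbf 1_m$ for the vector of $m$ ones. Dropping the robot index stacks vectors into a column and matrices into a block-diagonal matrix. For a stacked vector $y$, we put $y_{ik}:=y_i-y_k$.

Sections~\ref{sec:pre}--\ref{sec:alg} recall the model, the task and the controller. Section~\ref{sec:conv} contains the whole convergence proof. Section~\ref{sec:ex} shows that the two corrections are needed, and Section~\ref{sec:con} concludes. The Appendix treats limits of the distances.

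\section{Preliminaries}\label{sec:pre}

\subsection{Multi-Robot System}

Robot $i\in\mathcal V=\{1,\dots,N\}$ has a position $x_i\in\RR^n$ and virtual coordinates $\omega_i\in\RR^m$, which obey
\begin{equation}\label{eq:robot}
\dot x_i=u_i,\qquad \dot\omega_i=u_i^\omega .
\end{equation}

\subsection{$m$-D Manifold}

The desired manifold of robot $i$ is $\mathcal M_i=f_i(\RR^m)$, where $f_i:\RR^m\to\RR^n$ is of class $\mathcal C^2$. Its error and Jacobian are
\[
\Phi_i:=x_i-f_i(\omega_i),\qquad F_i:=Df_i(\omega_i)\in\RR^{n\times m}.
\]
The gradients of the $n$ entries of $\Phi_i$ with respect to $(x_i,\omega_i)$ are the rows of $[\,I_n\ \ {-F_i}\,]$.

\subsection{Higher-Dimensional GVF}

\begin{definition}\label{def:cross}
(Propagation term) Append $m-1$ constant auxiliary rows to $[\,I_n\ \ {-F_i}\,]$, and call the resulting matrix $Q_i$. The propagation term $P_i\in\RR^{n+m}$ is the cross product of its rows. That is, the $j$-th entry of $P_i$ is $(-1)^{j-1}$ times the determinant of $Q_i$ with column $j$ removed.
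\end{definition}

Given a diagonal gain matrix $K_i$ with positive diagonal entries, the GVF of a single robot is
\begin{equation}\label{eq:gvf}
\chi_i=P_i-[\,I_n\ \ {-F_i}\,]\tr K_i\Phi_i .
\end{equation}

\section{Problem Formulation}\label{sec:prob}

Fix safe and sensing radii $0<r<R$, and let
\[
d_{ik}:=\|\omega_i-\omega_k\|,\qquad
\mathcal N_i:=\{k\ne i: d_{ik}\le R\}.
\]
The virtual target $\omega_*$ moves with the constant velocity
\[
\dot\omega_*=v:=(-1)^n\mathbf 1_m .
\]

\begin{definition}\label{def:nav}
({\it MOFM-Nav}) The task consists of three conditions, in which limits are taken as $t\to\infty$.
\begin{itemize}
\item {\bf C1 (Convergence):} $\Phi_i\to0$ for every $i$.
\item {\bf C2 (Maneuvering):} All $\dot\omega_i$ tend to the same nonzero vector.
\item {\bf C3 (Coordination):} (a) $\frac1N\sum_i\omega_i-\omega_*\to0$. (b) There is $\varepsilon>0$ such that, for all $t\ge0$,
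\[
d_{ik}(t)\ge r+\varepsilon\ \ (k\ne i),\qquad d_{ik}(t)\le R\ \ (k\in\mathcal N_i(t)).
\]
\end{itemize}
\end{definition}

We use two assumptions and keep their labels from \cite{mofm}.
\begin{itemize}
\item {\bf A3} $d_{ik}(0)>r$ whenever $i\ne k$.
\item {\bf A4} Each $f_i$ has bounded first and second derivatives.
\end{itemize}
Assumptions {\bf A1} and {\bf A2} of \cite{mofm} say that $\mathcal M_i$ is a manifold and that a small error implies a small distance to it. Neither is needed here. In particular, $\operatorname{dist}(x_i,\mathcal M_i)\le\|\Phi_i\|$ always holds.

\begin{remark}\label{rem}
Conditions {\bf C1}, {\bf C2} and {\bf C3}(a) are those of \cite{mofm}. However, {\bf C3}(a) can fail if the attraction gains $c_i$ introduced below differ (Example~\ref{ex:gain}). We prove a weighted version for arbitrary gains. It is {\bf C3}(a) when the gains are equal, as they are in all the simulations of \cite{mofm}.

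Condition {\bf C3}(b) is printed in \cite{mofm} as $r<\lim d_{ik}<R$ for $k\in\mathcal N_i$, and its strict upper bound can fail (Example~\ref{ex:R}). The argument given there addresses only the bounds $r<d_{ik}(t)\le R$ at each time, the second being the definition of $\mathcal N_i$. Our {\bf C3}(b) strengthens these by a uniform margin, so that $\liminf d_{ik}>r$. The existence of $\lim d_{ik}$ is inferred in \cite[Section~III-B]{mofm} from {\bf C2}, but a function whose derivative tends to zero need not converge. We prove it in the Appendix under an analyticity condition, and do not claim it otherwise.
\end{remark}

\section{Algorithm Design}\label{sec:alg}

\subsection{Auxiliary Vectors for Propagation Decoupling}

The auxiliary vectors chosen in \cite{mofm} are the rows of $[\,0_{(m-1)\times n}\ \ {-\mathbf 1_{m-1}}\ \ I_{m-1}\,]$.

\begin{lemma}\label{lem:cross}
With these auxiliary vectors, $P_i=(F_iv,\,v)$.
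\end{lemma}

\begin{proof}
Each entry of $Q_iP_i$ is a determinant with a repeated row, so $Q_iP_i=0$. The auxiliary rows force the last $m$ entries of $P_i$ to have a common value $\mu$. The other rows then give $P_i=\mu(F_i\mathbf 1_m,\mathbf 1_m)$. Removing column $n+1$ from $Q_i$ leaves an upper triangular matrix with unit diagonal, so $\mu=(-1)^n$.
\end{proof}

\subsection{CGVF Controller}

Let the repulsion function $\alpha:(r,\infty)\to[0,\infty)$ be of class $\mathcal C^1$, with
\begin{equation}\label{eq:alpha}
\alpha'\le0,\qquad \lim_{s\to r^+}\alpha(s)=\infty,\qquad \alpha=0\text{ on }[R,\infty).
\end{equation}
This class contains the $\mathcal C^2$ functions admitted in \cite{mofm}, including integrable ones such as $\max\{R-s,0\}^3/\sqrt{s-r}$. It also contains the function used in the simulations there,
\begin{equation}\label{eq:profile}
\alpha(s)=\max\{R-s,0\}^2/(s-r)^2 .
\end{equation}
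Put $\beta(s):=\alpha(s)/s$. Then $\beta$ is nonnegative, is of class $\mathcal C^1$, and also satisfies \eqref{eq:alpha}.

The controller of \cite{mofm} adds attraction, with gains $c_i>0$, and repulsion to the field \eqref{eq:gvf}. By Lemma~\ref{lem:cross}, it reads
\begin{equation}\label{eq:control}
\begin{aligned}
u_i&=F_iv-K_i\Phi_i,\qquad
u_i^\omega=v+F_i\tr K_i\Phi_i+\delta_i,\\
\delta_i&:=-c_i(\omega_i-\omega_*)+\sum_{k\ne i}\beta(d_{ik})(\omega_i-\omega_k).
\end{aligned}
\end{equation}
We sum over all $k\ne i$ because the terms with $k\notin\mathcal N_i$ vanish.

\section{Convergence Analysis}\label{sec:conv}

Let $z_i:=\omega_i-\omega_*$ and $e_i:=K_i\Phi_i$. Since $\dot\Phi_i=u_i-F_i(v+\dot z_i)$, the closed loop \eqref{eq:robot}, \eqref{eq:control} is equivalent to
\begin{equation}\label{eq:loop}
\dot z=F\tr e+\delta,\qquad \dot\Phi=-e-F\dot z .
\end{equation}
This system is of class $\mathcal C^1$ in $(t,\Phi,z)$ for $(\Phi,z)$ in the open set $\Omega$ where all $d_{ik}=\|z_{ik}\|$ exceed $r$. By {\bf A3}, it has a unique maximal solution, of class $\mathcal C^2$, on an interval $[0,T)$.

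Grouping the two repulsion terms of each pair gives, for every $y\in\RR^{Nm}$,
\begin{equation}\label{eq:pair}
y\tr\delta=-\sum_i c_i\,y_i\tr z_i+\sum_{i<k}\beta(d_{ik})\,y_{ik}\tr z_{ik}.
\end{equation}
Define the nonnegative functions
\begin{align*}
V&:=\frac12\Phi\tr K\Phi+\frac12\sum_i c_i\|z_i\|^2+\sum_{i<k}\int_{d_{ik}}^\infty\alpha(s)\,ds,\\
g&:=\|e\|^2+\|\dot z\|^2 .
\end{align*}

\begin{lemma}\label{lem:main}
Under {\bf A3} and {\bf A4}, there are constants $B,\lambda>0$ such that, on $[0,T)$,
\[
\dot V=-g,\quad\ \sum_{i<k}\beta(d_{ik})\le B(1+g),\quad\ \dot g\le\lambda(1+g)g .
\]
\end{lemma}

\begin{proof}
Each assertion comes from \eqref{eq:pair}.

First take $y=\dot z$. Since $\dot z_{ik}\tr z_{ik}=d_{ik}\dot d_{ik}$, the two sums in $V$ have total derivative $-\dot z\tr\delta$. Hence, by \eqref{eq:loop},
\[
\dot V=e\tr\dot\Phi-\dot z\tr\delta=-\|e\|^2-\dot z\tr(F\tr e+\delta)=-g .
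\]
Thus $V\le V(0)$, and $\Phi$, $e$ and $z$ are bounded on $[0,T)$.

Next take $y=z$. Since $d_{ik}>r$ and $\delta=\dot z-F\tr e$,
\[
r^2\sum_{i<k}\beta(d_{ik})\le z\tr(\dot z-F\tr e)+\sum_i c_i\|z_i\|^2 .
\]
Here $z$, $e$ and $F$ are bounded, and $\|\dot z\|\le1+g$. This gives $B$.

Finally, differentiate \eqref{eq:pair} with $y$ fixed, and then set $y=\dot z$. Since $\beta'\le0$ and $\|\dot z_{ik}\|^2\le2g$,
\begin{align*}
\dot z\tr\dot\delta&\le\sum_{i<k}\Big(\beta'(d_{ik})\,d_{ik}\dot d_{ik}^{\,2}+\beta(d_{ik})\|\dot z_{ik}\|^2\Big)\\
&\le2B(1+g)g .
\end{align*}
Differentiating the first equation of \eqref{eq:loop} gives
\[
\tfrac12\dot g=e\tr\dot e+\dot z\tr\ddot z=(e+F\dot z)\tr\dot e+e\tr\dot F\dot z+\dot z\tr\dot\delta .
\]
The first term on the right is $-\dot\Phi\tr K\dot\Phi\le0$. The second is at most $\|\dot F\|g$. By {\bf A4} and $\dot\omega_i=v+\dot z_i$, we have $\|\dot F\|\le L(1+g)$ for a constant $L$. So $\lambda=2L+4B$ works.
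\end{proof}

\begin{theorem}\label{thm}
Let $\alpha\in\mathcal C^1$ satisfy \eqref{eq:alpha}, and assume {\bf A3} and {\bf A4}. For any positive gains, the closed loop \eqref{eq:robot}, \eqref{eq:control} has a unique solution on $[0,\infty)$. It satisfies {\bf C1}, {\bf C2} and {\bf C3}(b) of Definition~\ref{def:nav}, and
\begin{equation}\label{eq:centroid}
\frac{\sum_i c_i\omega_i}{\sum_i c_i}-\omega_*\to0 .
\end{equation}
If $c_1=\dots=c_N$, then \eqref{eq:centroid} is {\bf C3}(a), so {\it MOFM-Nav} is achieved.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, the nonnegative function
\[
W:=\ln(1+g)+\lambda V
\]
satisfies $\dot W=\dot g/(1+g)-\lambda g\le0$.

Hence $\beta(d_{ik})\le B(1+g)\le B\exp W(0)$. Since $\beta$ blows up at $r$, there is $\varepsilon>0$ with $d_{ik}\ge r+\varepsilon$ on $[0,T)$ for all $i\neq k$. The bounded state $(\Phi,z)$ thus stays in a compact subset of $\Omega$, and $T=\infty$. Together with the definition of $\mathcal N_i$, this proves {\bf C3}(b).

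Both $V$ and $W$ are nonnegative and nonincreasing, so they converge. Therefore $g=\exp(W-\lambda V)-1$ converges. Its limit is zero, because $\dot V=-g$ and $V\ge0$. So $\Phi=K^{-1}e\to0$ and $\dot\omega_i=v+\dot z_i\to v\ne0$, which are {\bf C1} and {\bf C2}.

Lastly, $\delta=\dot z-F\tr e\to0$. The repulsion terms cancel in pairs, so $\sum_i c_iz_i=-\sum_i\delta_i\to0$, which is \eqref{eq:centroid}.
\end{proof}

\section{Verification of the Corrections}\label{sec:ex}

The following examples work on any manifold satisfying {\bf A4}.

\begin{example}\label{ex:gain}
(Unequal gains) Let $N=2$ and $c_1\ne c_2$. Theorem~\ref{thm} gives $c_1z_1+c_2z_2\to0$. If {\bf C3}(a) held, then $z_1+z_2\to0$ as well, and so $z_1,z_2\to0$. This contradicts $d_{12}>r$. Thus {\bf C3}(a) fails from every initial state satisfying {\bf A3}.
\end{example}

\begin{example}\label{ex:R}
(Neighbors at distance $R$) Let $N=3$, $R>2r$ and $\alpha(R/2)>0$, and set every $c_i=2\alpha(R/2)/R$. For a unit vector $b\in\RR^m$, start from
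\[
\Phi=0,\qquad (z_1,z_2,z_3)=\big(-\tfrac R2b,\ 0,\ \tfrac R2b\big).
\]
Then {\bf A3} holds and $\delta=0$, so this state is an equilibrium of \eqref{eq:loop}. Robots $1$ and $3$ are neighbors at all times, yet $\lim d_{13}=R$. For the function \eqref{eq:profile} with the radii $r=0.4$ and $R=1.6$ of \cite{mofm}, the gains are $c_i=5$.
\end{example}

\section{Conclusion}\label{sec:con}

We have derived the {\it MOFM-Nav} theorem, in the corrected form described in Remark~\ref{rem}, from the monotonicity of $V$ and $\ln(1+g)+\lambda V$. The bound on the second function keeps the virtual coordinates apart, and the convergence of both drives the errors to zero.

\appendix[Limits of the Distances]

This supplement is not used in Theorem~\ref{thm}. It follows {\L}ojasiewicz's classical finite-length argument, with the following case of \cite[Theorem~3.1]{bdl}. If $h$ is subanalytic and of class $\mathcal C^1$ near a critical point $a$, then there are $\theta\in(0,1)$ and $C>0$ such that
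\begin{equation}\label{eq:loj}
|h-h(a)|^\theta\le C\|\nabla h\|\quad\text{near }a .
\end{equation}

\begin{proposition}
In the setting of Theorem~\ref{thm}, suppose that $\alpha$ agrees on $(r,R]$ with a real-analytic function on $(r,R')$ for some $R'>R$, as \eqref{eq:profile} does. Then every $\omega_i-\omega_*$ converges. Hence $\lim d_{ik}$ exists and exceeds $r$ for all $i\ne k$. It is at most $R$ if $i$ and $k$ are neighbors at arbitrarily large times.
\end{proposition}

\begin{proof}
Regard $V$ as a $\mathcal C^1$ function of $(\Phi,z)\in\Omega$. The signs of the $d_{ik}-R$ divide a small ball around any point into finitely many semialgebraic pieces. On each piece, $V$ agrees with a function analytic on the whole ball, so $V$ is locally subanalytic. Its gradient is $(e,-\delta)=(e,F\tr e-\dot z)$, whose norm along the solution is at most a constant times $\sqrt g$.

By the proof of Theorem~\ref{thm}, the solution approaches its set of limit points, which is a compact subset of $\Omega$. On this set, $\nabla V=0$ and $V=V_\infty:=\lim_{t\to\infty} V$. Cover it by finitely many neighborhoods on which \eqref{eq:loj} holds, and let $\theta$ be the largest exponent. Then $E:=V-V_\infty\ge0$ satisfies $E^\theta\le C\sqrt g$ for some $C>0$ and all large $t$.

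If $E$ vanishes at some time, then $g=0$ from then on. Otherwise, for large $t$,
\[
-\frac{d}{dt}E^{1-\theta}=(1-\theta)\frac{g}{E^\theta}\ge\frac{1-\theta}{C}\sqrt g\ge\frac{1-\theta}{C}\|\dot z\| .
\]
In both cases $\|\dot z\|$ is integrable, so $z$ converges. The bounds on the limits follow from {\bf C3}(b).
\end{proof}

\end{document}
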